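# The detection boundary for genetic pathways with independent symmetric effects under arbitrary linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Tests for association between a trait and a genetic pathway usually add up functions of the marginal score statistics. We ask whether such tests miss detectable signals when the variants are strongly correlated. We consider the Gaussian linear model with known error variance and with random effects that are independent and symmetric about zero. The genotype matrix is arbitrary. Let $S$ be the centred sum of the single-variant Bayes factors, and let $W$ be its mean absolute value under the null hypothesis. We prove that the total variation distance between the two hypotheses lies within absolute constant factors of $\min(1,W)$, and that the test based on $S$ is consistent whenever $W\to\infty$. If each effect is at most one standard error with probability at least one half, then no test is consistent otherwise, and every signal that is detectable under linkage equilibrium is detectable under all patterns of linkage disequilibrium. For identically distributed effects, a single statistic that does not use their distribution is consistent once $W$ exceeds a power of the logarithm of the number of variants. Under additional spectral and moment conditions, the error variance need not be known.

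*Some key words*: Bayes factor; Detection boundary; Gaussian correlation inequality; Genetic pathway analysis; Linkage disequilibrium; Power analysis.

## 1. INTRODUCTION

A pathway test asks whether any of $p$ genetic variants affects a trait measured on $n$ individuals. Common tests start from the $p$ marginal score statistics and either sum their squares (Goeman et al., 2006; Wu et al., 2011) or count their exceedances of a threshold (Barnett et al., 2017). For a fixed genotype matrix in which $p$ may exceed $n$, Liu et al. (2019) combined a centred sum of squares, aimed at many weak effects, with a screening term in the manner of Fan et al. (2015), aimed at a few strong ones. Their procedure never inverts the linkage disequilibrium matrix. Their power theorems give sufficient conditions for detection and need eigenvalue bounds on the causal variants. Two questions remain. Can an additive function of the marginal statistics detect everything that is detectable? And does linkage disequilibrium help or hurt, an issue raised in their Remark 1?

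For uncorrelated variants the limits of detection are well understood (Ingster, 1997; Donoho & Jin, 2004; Cai & Wu, 2014). The sharp results under correlation that we know of restrict either the design or the effect distribution. Hall & Jin (2010) treated correlations with polynomial decay, and observed in that setting that independence is the hardest case. Arias-Castro et al. (2011) obtained the sharp boundary when all but a few correlations of each predictor are polynomially small, and Ingster et al. (2010) treated random designs with uncorrelated predictors. Kotekal & Gao (2021) found minimax rates under equicorrelated noise, where correlation can either help or hurt. If the effects are Gaussian, an arbitrary design can be handled, because the problem reduces to comparing two Gaussian laws (Devroye et al., 2018). For sparse effects and a general design, the likelihood ratio is a sum over exponentially many configurations of interacting variants. Genotype matrices, which can be singular and have long-range correlations, need not belong to any of the classes above.

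In this paper we answer both questions for every genotype matrix, assuming Gaussian errors of known variance and effects that are independent and symmetric about zero. The effects may be sparse, dense or mixed, may have heavy tails, and may differ in distribution between variants. Theorem 1 shows that one number, $W$, governs detectability, and that the sum of the single-variant Bayes factors attains the resulting boundary. Theorem 2 shows that $W$ is smallest under linkage equilibrium. For identically distributed effects, Theorem 3 removes the need to know their distribution, at a logarithmic cost. Theorem 4 removes the need to know the error variance, under further conditions on the design and the effects. Power is averaged over the effects throughout, so our results do not imply the worst-case results cited above.

The proof does not approximate the likelihood ratio or compute its second moment. We add the effects one at a time, as the jumps of a Markov process, and show that the process must quickly leave a convex set on which the statistic is negative. Convexity inequalities then turn this small displacement into a large one.

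## 2. METHODS

### 2.1. *Model and statistics*

Liu et al. (2019) use the model $y=X\alpha+G\beta+\varepsilon$, with fixed covariates $X$, fixed genotypes $G$ and independent $N(0,\sigma^2)$ errors. We project onto the orthogonal complement of the columns of $X$, write $n$ for its dimension, and scale each nonzero projected genotype column to unit length. Until § 2.5 we take $\sigma=1$. The model becomes

$$y=G\beta+z,\qquad G=(g_1,\ldots,g_p),\qquad \|g_j\|=1,\qquad z\sim N(0,I_n).$$

Effects are thus measured in marginal standard errors. The marginal score statistics are $b_j=g_j^{\mathrm T}y$, and $\Sigma=G^{\mathrm T}G$ is the covariate-adjusted linkage disequilibrium matrix. It can be any correlation matrix. We write $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

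The null hypothesis is $\beta=0$. Under the alternative we always assume the following.

*Condition* 1. The effects $\beta_1,\ldots,\beta_p$ are independent of each other and of $z$, and the law $F_j$ of $\beta_j$ is symmetric about zero.

Some statements also exclude variants whose effects are almost certain to be large.

*Condition* 2. For every $j$, $\mathrm{pr}(|\beta_j|\le1)\ge1/2$.

Let $P_0$ and $P_1$ be the laws of $y$ under the two hypotheses, and let $E_0$ denote expectation under $P_0$. The smallest possible sum of the Type I and Type II errors is $1-\mathrm{TV}(P_0,P_1)$, where TV is the total variation distance. In asymptotic statements $p\to\infty$, and $n$, $G$ and the $F_j$ may depend on $p$. We call the signal detectable if $\mathrm{TV}(P_0,P_1)\to1$. The level-$\zeta$ test based on a statistic $T$ rejects when $T$ exceeds $\inf\{u:P_0(T>u)\le\zeta\}$. This critical value is at most $E_0|T|/\zeta$.

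The Bayes factor for variant $j$ alone is $B_j(b_j)$, where

$$B_j(b)=\int\cosh(ab)\,e^{-a^2/2}\,F_j(\mathrm da).$$

Define

$$S=\sum_{j=1}^p\{B_j(b_j)-1\},\qquad W=E_0|S|.$$

The statistic itself is not new. Averages of single-variant Bayes factors are used to test regions assumed to contain one causal variant (Servin & Stephens, 2007), and sums of this kind appear in Ingster (1997). For small effects, $B_j(b)-1$ is approximately $E(\beta_j^2)(b^2-1)/2$, so $S$ is a weighted sum of squares. For rare large effects, $B_j$ grows exponentially and acts as a smooth screening rule. Since $S$ is linear in the $F_j$, mixed signals give the sum of these two parts, which is the form of the statistic of Liu et al. (2019).

### 2.2. *Power analysis*

Our main result holds for all $n$ and $p$ and places no condition on the design.

**THEOREM 1.** *Suppose that Condition 1 holds.*

(i) *We have* $c\min(1,W)\le\mathrm{TV}(P_0,P_1)\le C\min(1,W)$.

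(ii) *For $0<\zeta<1$, the level-$\zeta$ test based on $S$ has Type II error at most $C\zeta^{-1/4}W^{-1/60}$.*

(iii) *If Condition 2 also holds, then $1-\mathrm{TV}(P_0,P_1)\ge\exp\{-C(1+W^4)\}$.*

Thus all tests are asymptotically powerless if and only if $W\to0$. Under Conditions 1 and 2, the signal is detectable if and only if $W\to\infty$, and in that case $S$ detects it. No logarithmic factor is lost, and neither is any constant factor in the effect sizes. Part (iii) needs an assumption such as Condition 2, since a single variant with a huge effect is detectable although $W\le2$.

*Remark* 1. The number $W=2E_0\max(-S,0)$ involves only the null distribution. It can be estimated, along with the critical value, by simulating $b=G^{\mathrm T}z$. Neither step inverts $\Sigma$ or fits a model with more than one variant.

Part (ii) is the case $T=S$, $L=1/\zeta$ of the following result, which also covers statistics that are more convex than $S$. We regard statistics as functions of $y$.

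**PROPOSITION 1.** *Suppose that Condition 1 holds and $L\ge1$. Let $T$ be an even function such that $T-S$ is convex and $E_0|T|\le LW$. Then*

$$P_1(T\le LW)\le CL^{1/4}W^{-1/60}.$$

### 2.3. *The effect of linkage disequilibrium*

Given $\beta$, the vector $b\sim N(\Sigma\beta,\Sigma)$ is sufficient. For fixed $F_1,\ldots,F_p$ we may therefore write $W(\Sigma)$ and $\mathrm{TV}(\Sigma)$.

**THEOREM 2.** *Suppose that Condition 1 holds. Partition the variants into blocks, and obtain $\Sigma'$ from $\Sigma$ by setting the correlations between blocks to zero; for example, $\Sigma'=I_p$. Then*

$$W(\Sigma)\ge W(\Sigma'),\qquad \mathrm{TV}(\Sigma)\ge c\,\mathrm{TV}(\Sigma').$$

*If Condition 2 also holds, a signal that is detectable under $\Sigma'$ is detectable under $\Sigma$.*

The factor $c$ cannot be dropped, because effects $\pm a$ on two identical variants cancel with probability one half. The theorem says that such cancellation never moves the detection boundary in the unfavourable direction.

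To obtain explicit boundaries, fix $1/2<\vartheta<1$ and $r>0$. Let each $\beta_j$ be zero with probability $1-p^{-\vartheta}$ and $\pm(2r\log p)^{1/2}$ otherwise, with equiprobable signs. For $\Sigma=I_p$ the boundary is $r=\rho(\vartheta)$ (Ingster, 1997; Donoho & Jin, 2004; Arias-Castro et al., 2011), where

$$\rho(\vartheta)=\begin{cases}\vartheta-1/2,&\vartheta\le3/4,\\ \{1-(1-\vartheta)^{1/2}\}^2,&\vartheta>3/4.\end{cases}$$

**COROLLARY 1.** *Consider the effects just described, and fix $\eta>0$.*

(i) *If $r>\rho(\vartheta)$ or $\|\Sigma\|_{\mathrm F}\ge p^{\vartheta+\eta}$, then $W$ grows at least as a positive power of $p$. No other condition on $\Sigma$ is needed.*

(ii) *Suppose that $r<\rho(\vartheta)$ and $\|\Sigma\|_{\mathrm F}\le p^{\vartheta-\eta}$. Suppose also that, for each fixed $\delta>0$, at most $p^{1+o(1)}$ entries of $\Sigma$ exceed $\delta$ in absolute value. Then $W\to0$.*

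For example, the long-range pattern $\Sigma_{jk}=(1+|j-k|)^{-s}$ with $0<s<1/2$ has $\|\Sigma\|_{\mathrm F}$ of order $p^{1-s}$. Its detection boundary is discontinuous: it equals zero for $\vartheta<1-s$ and $\rho(\vartheta)$ for $\vartheta>1-s$.

### 2.4. *Adapting to an unknown effect distribution*

Let $\lambda=3(\log p)^{1/2}$ and $k_*=\lceil4\lambda^2\rceil$. Define even convex functions $f_0,\ldots,f_{k_*}$ by $f_k(0)=f_k'(0)=0$ and

$$f_k''(b)=1(k\le\lambda|b|<k+1)\quad(k<k_*),\qquad f_{k_*}''(b)=e^{\lambda|b|}\,1(\lambda|b|\ge k_*).$$

For $k<k_*$, the function $f_k$ is a smoothed soft threshold. Put

$$H_k=\sum_{j=1}^p\{f_k(b_j)-E_0f_k(b_j)\},\qquad T_{\mathrm A}=H_{k_*}+\sum_{k<k_*}\frac{H_k}{E_0|H_k|}.$$

The statistic $T_{\mathrm A}$ is again additive in the marginal statistics, and it does not involve the effect distribution.

**THEOREM 3.** *Suppose that Condition 1 holds with $F_1=\cdots=F_p$, and that $W/(\log p)^{15}\to\infty$. Then, for any sequence of designs and any fixed level, the power of the test based on $T_{\mathrm A}$ tends to one.*

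For a given distribution of the nonzero effects, $W$ is proportional to the expected number of causal variants. Adaptation therefore costs at most a power of $\log p$ in that number. In particular, $T_{\mathrm A}$ detects all the signals in Corollary 1(i).

### 2.5. *Unknown error variance*

Now let $y=\sigma(G\beta+z)$ with $\sigma$ unknown. Put $\hat y=n^{1/2}y/\|y\|$, $A=GG^{\mathrm T}$ and $A_1=A-(p/n)I_n$. Up to a deterministic factor, $\hat y^{\mathrm T}A_1\hat y$ is the statistic $T_{\mathrm H}$ of Liu et al. (2019) with $\hat\sigma^2=\|y\|^2/n$. For $T=S$ or $T=T_{\mathrm A}$, the combined test rejects if the test based on $T(\hat y)$ or the test based on $\hat y^{\mathrm T}A_1\hat y$ rejects at level $\zeta/2$. Under the null hypothesis $\hat y$ is uniform on a sphere, so the level is at most $\zeta$ for every $\sigma$.

**THEOREM 4.** *Suppose that Condition 1 holds with $F_1=\cdots=F_p$, and fix $\zeta$.*

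(i) *Assume that $E(\beta_1^4)\le\kappa_pE(\beta_1^2)<\infty$, where $\kappa_p\ge1$ and $\kappa_p\|\Sigma\|_2=o(\|\Sigma\|_{\mathrm F})$, and that*

$$\liminf\|A_1\|_{\mathrm F}/\|\Sigma\|_{\mathrm F}>0.\tag{1}$$

*Then the power of the combined test tends to one if $T=S$ and $W\to\infty$, or if $T=T_{\mathrm A}$ and $W/(\log p)^{15}\to\infty$.*

(ii) *If $\|A_1\|_{\mathrm F}/\|\Sigma\|_{\mathrm F}\to0$, there are Gaussian effects with $W\to\infty$ against which every test that has level $\zeta$ for all $\sigma$ has power at most $\zeta+o(1)$.*

*Remark* 2. We have $\|A_1\|_{\mathrm F}^2=\|\Sigma\|_{\mathrm F}^2-p^2/n$. When $p/n\to\gamma\in(0,\infty)$, condition (1) is therefore the requirement $p^{-1}\|\Sigma\|_{\mathrm F}^2\ge\gamma+\eta$ of Liu et al. (2019). They imposed it to keep a denominator away from zero. Part (ii) shows that no method can match the known-variance boundary for all effect distributions without it.

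## 3. DISCUSSION

For independent symmetric effects, modelling the variants jointly cannot enlarge the class of detectable signals under Condition 2, however strong the linkage disequilibrium. It may still improve power when $W$ is of constant order, and we do not claim that $S$ is most powerful. The exponents $1/60$ and $15$ have not been optimized, and we have not studied finite-sample performance numerically.

The proofs use both parts of Condition 1. They do not cover effects that share a sign, or effects chosen to cancel one another. For fixed mean vectors, neither marginal nor conditional statistics are uniformly preferable (Ghosh et al., 2026). Extending Theorem 1 to asymmetric effects or non-Gaussian errors remains open, as does finding the unknown-variance boundary for designs outside Theorem 4.

## APPENDIX: TECHNICAL PROOFS

### A.1. *Preliminary inequalities*

A symmetric convex set is a closed convex set $K\subset\mathbb R^n$ with $K=-K$. The $\epsilon_i$ are independent uniform random signs, $\phi$ is the density of $z$, and $\xi\sim N(0,1)$ has distribution function $\Phi$. We use five published facts.

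(F1) For symmetric convex $K$, the function $v\mapsto\mathrm{pr}(z+v\in K)$ is even and log-concave. It is therefore largest at zero, and its upper level sets are symmetric convex (Anderson, 1955; Prékopa, 1973).

(F2) For symmetric convex $K$ and $K'$, we have $\mathrm{pr}(z\in K\cap K')\ge\mathrm{pr}(z\in K)\,\mathrm{pr}(z\in K')$. This is the Gaussian correlation inequality (Royen, 2014).

(F3) For convex $f$, the function $u\mapsto\Phi^{-1}[\mathrm{pr}\{f(z)\le u\}]$ is concave (Ehrhard, 1983). Equivalently, $f(z)$ has the law of $h(\xi)$ for a convex nondecreasing function $h$.

(F4) If $k$ of the vectors $v_1,\ldots,v_m$ lie outside a symmetric convex set $K$, then

$$\mathrm{pr}\Big(\sum_i\epsilon_iv_i\in K\Big)\le2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(1+k)^{-1/2}.$$

This is the Littlewood–Offord inequality in normed spaces (Kleitman, 1970). It is applied to a norm whose open unit ball contains the finitely many signed sums lying in $K$ and excludes those $k$ vectors.

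(F5) For real $a_i$, we have $\mathrm{pr}\{(\sum_i\epsilon_ia_i)^2\ge\sum_ia_i^2\}\ge1/10$ (Oleszkiewicz, 1996).

If $N$ is a sum of independent variables with values in $[0,1]$, then $E(1+N)^{-1}=\int_0^1E(s^N)\,\mathrm ds\le\int_0^1e^{-(1-s)EN}\,\mathrm ds\le2/(1+EN)$. Hence

$$E(1+N)^{-1/2}\le\{2/(1+EN)\}^{1/2}.\tag{A1}$$

The first two lemmas use (F4) in the manner of Kanter (1976).

**LEMMA A1.** *Let $D(v)=\int\{\cosh(x^{\mathrm T}v)-1\}M(\mathrm dx)+(\ell^{\mathrm T}v)^2$ be finite for all $v$, where $M$ is a positive measure and $\ell\in\mathbb R^n$. For independent symmetric random vectors $U_i$ and $u>0$,*

$$\mathrm{pr}\Big\{D\Big(\sum_iU_i\Big)\le u\Big\}\le C\Big[\sum_iE\min\{1,D(U_i)/u\}\Big]^{-1/2}.$$

*Proof.* First fix vectors $v_i$. The function $s\mapsto\cosh(s^{1/2})-1$ is superadditive. So by (F5), for each $x$ the inequality

$$\cosh\Big(\sum_i\epsilon_ix^{\mathrm T}v_i\Big)-1\ge\sum_i\{\cosh(x^{\mathrm T}v_i)-1\}$$

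holds with probability at least $1/10$. The same is true for the squared term. Integrating over $x$ gives $D(\sum_i\epsilon_iv_i)\ge Y\sum_iD(v_i)$, where $0\le Y\le1$ and $EY\ge1/10$. In particular, $\mathrm{pr}(Y\ge1/20)\ge1/20$.

Let $N=\sum_i\min\{1,D(v_i)/u\}$. Form $\lfloor N/21\rfloor$ disjoint groups of indices, each contributing an amount in $(20,21]$ to $N$. The signed sums over the groups are independent, and each lies outside the symmetric convex set $\{D\le u\}$ with probability at least $1/20$. Multiplying each of them, and the sum of the leftover terms, by a new random sign does not change their joint law. Thus (F4) and (A1) give $\mathrm{pr}\{D(\sum_i\epsilon_iv_i)\le u\}\le C(1+N)^{-1/2}$. Finally, take $v_i=U_i$ and apply (A1) again. □

**LEMMA A2.** *Let $K$ be symmetric convex. Let $(U_0,\ldots,U_k)$ be independent of $z$, with a joint law that is unchanged when any one $U_i$ changes sign. Put $U=\sum_{i=0}^kU_i$.*

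(a) *We have $\mathrm{pr}(z\in K)-\mathrm{pr}(z+U\in K)\ge\{\mathrm{pr}(z\in K)-\mathrm{pr}(z+U_1\in K)\}/2$.*

(b) *If $U_1,\ldots,U_k$ have the same law, then $\mathrm{pr}(z+U\in K)\le2\,\mathrm{pr}(z+U_1\in K)+(2/k)^{1/2}$.*

*Proof.* Let $f(v)=\mathrm{pr}(z+v\in K)$. The vectors $U$ and $U'=2U_1-U$ have the same law and have midpoint $U_1$. By (F1), $f(U)+f(U')\le f(U_1)+f(0)$, which gives (a).

For (b), let $K_s=\{f\ge s\}$. By Markov's inequality, at least $k/2$ of $U_1,\ldots,U_k$ lie outside $K_s$, except with probability at most $2\,\mathrm{pr}(U_1\in K_s)$. Inserting random signs and using (F4) gives $\mathrm{pr}(U\in K_s)\le2\,\mathrm{pr}(U_1\in K_s)+(2/k)^{1/2}$. Integrate over $0<s<1$. □

The next lemma combines (F2) with the stop-loss comparison of Dhaene & Goovaerts (1996).

**LEMMA A3.** *Let $h_1,\ldots,h_m$ be even convex functions with $Eh_k(z)=0$, and let $z_1,\ldots,z_m$ be independent copies of $z$. Then*

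$$E\Big|\sum_kh_k(z)\Big|\ge E\Big|\sum_kh_k(z_k)\Big|\ge\max\Big(\max_kE|h_k(z)|,\ c\Big[\sum_k\{E|h_k(z)|\}^2\Big]^{1/2}\Big).$$

*Proof.* For real numbers, $(t-u-v)_+=\int1(u\le s,\ v\le t-s)\,\mathrm ds$. So (F2) gives, for even convex $h$ and $\tilde h$ and every $t$,

$$E\{t-h(z)-\tilde h(z)\}_+\ge E\{t-h(z_1)-\tilde h(z_2)\}_+.$$

Apply this to separate one summand at a time, conditioning on those already separated. The first inequality follows, because $E|Y|=2E(-Y)_+$ for centred $Y$. The bound by $\max_kE|h_k(z)|$ is Jensen's inequality. For independent centred $Y_k$, symmetrization and Jensen's inequality give $2E|\sum_kY_k|\ge E\big|\sum_k\epsilon_kE|Y_k|\big|$. Khintchine's inequality then gives the last bound. □

The use of (F3) to control lower tails follows Paouris & Valettas (2018).

**LEMMA A4.** *Let $f$ be convex.*

(a) *If $Ef(z)=0$, then $\mathrm{pr}\{f(z)\le-E|f(z)|/3\}>1/7$.*

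(b) *If $\mathrm{pr}\{|f(z)|>1\}\le1/7$, then $\mathrm{pr}\{f(z)<-x\}\le e^{-x^2/2}$ for $x\ge1$.*

*Proof.* Take $h$ from (F3), and note that $\Phi(-1)>1/7$. In (a), Jensen's inequality gives $h(0)\le0$. Convexity then gives $h(-x)\ge xh(-1)$ for $x\ge1$. Hence $E|f(z)|\le2|h(-1)|\,E\max(1,-\xi)\le-3h(-1)$, which proves (a). In (b), the hypothesis forces $-1\le h(-1)\le h(1)\le1$. By convexity, $h(-x)\ge-x$ for $x\ge1$, so the probability is at most $\Phi(-x)$. □

### A.2. *Compound Poisson signals*

In this subsection $\nu$ is any finite symmetric measure on $\mathbb R^n$, with total mass $|\nu|$. Define

$$M_y(\mathrm dx)=\exp(x^{\mathrm T}y-\|x\|^2/2)\,\nu(\mathrm dx),\qquad S(y)=M_y(\mathbb R^n)-|\nu|,\qquad W=E|S(z)|.$$

These agree with § 2.1 when $\nu$ is the sum of the laws of the vectors $\beta_jg_j$. The function $S$ is finite, smooth, even and convex, with $ES(z)=0$ and

$$\nu*\phi=(|\nu|+S)\phi.\tag{A2}$$

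Its second difference is

$$D_y(v)=\frac{S(y+v)+S(y-v)}2-S(y)=\int\{\cosh(x^{\mathrm T}v)-1\}M_y(\mathrm dx).$$

As a function of $v$, this has the form required in Lemma A1. As a function of $y$, it is even and convex. Let $(\mu_t)_{t\ge0}$ be a compound Poisson process with jump intensity $\nu$, independent of $z$.

**LEMMA A5.** *For $\theta>0$, $\mathrm{pr}\{S(z+\mu_s)\le-\theta\text{ for all }s\le t\}\le e^{-\theta t}$.*

*Proof.* Let $K=\{S\le-\theta\}$. We may assume that $\theta<|\nu|$, since otherwise $K$ is empty. Let $\phi_k$ be the subprobability density of the position after $k$ jumps, on the event that all positions so far lie in $K$. Then $\phi_0\le\phi$ and $\phi_{k+1}=1_K\,(\nu*\phi_k)/|\nu|$. By (A2) and induction, $\phi_k\le(1-\theta/|\nu|)^k\phi$. Integrate, and average over the number of jumps, which is Poisson with mean $|\nu|t$. □

**LEMMA A6.** *Let $\mu=\sum_i\epsilon_ix_i$, where the finite random family $(x_i)$, the signs and $z$ are independent. Obtain $\Delta$ from $\mu$ by retaining each term independently with probability $1/2$. If $T$ is even and $T-S$ is convex, then for $u>0$,*

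$$[\mathrm{pr}\{T(z+\mu)\le u\}]^2\le\mathrm{pr}\{D_z(\Delta)\le2u\}+E|T(z)|/u.$$

*Proof.* Put $y'=z+\mu-\Delta$. Given $z$ and $(x_i)$, the vectors $y'+\Delta$ and $y'-\Delta$ are independent copies of $z+\mu$. By Jensen's inequality, the left-hand side is at most the probability that both $T(y'+\Delta)$ and $T(y'-\Delta)$ are at most $u$. The second difference of $T$ dominates that of $S$. So on this event, either $T(y')\le-u$ or $D_{y'}(\Delta)\le2u$.

Now condition on $\mu$ and $\Delta$. Each of these two events says that a fixed translate of $z$ lies in a symmetric convex set. By (F1), replacing $y'$ by $z$ can only increase their probabilities. Markov's inequality completes the proof. □

**LEMMA A7.** *Let $L\ge1$. If $T$ is even, $T-S$ is convex and $E|T(z)|\le LW$, then*

$$\mathrm{pr}\{T(z+\mu_1)\le LW\}\le CL^{1/4}W^{-1/12}.$$

*Proof.* We may assume that $W\ge L^3$. Put $R=L^{1/2}W^{1/6}\ge L$, $u=RW$ and $\Delta=\mu_{1/2}$. Let $\eta=\mathrm{pr}\{D_z(\Delta)\le2u\}$. By Lemma A6, the square of the probability in question is at most $\eta+L/R$. Since $L/R=L^{1/2}W^{-1/6}$, it suffices to prove that $\eta\le CL/R$.

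*Step* 1: *restricting to points where $S$ is negative.* Let $K=\{S\le-W/3\}$. Apply (F2) conditionally on $\Delta$, and then Lemma A4(a), to obtain

$$\mathrm{pr}\{z\in K,\ D_z(\Delta)\le2u\}\ge\eta/7.$$

*Step* 2: *controlling the gradient.* Let $\ell=\nabla S(z)$. Convexity gives $S(z\pm v)-S(z)\ge\pm\ell^{\mathrm T}v$. Together with the definition of $D_z$, this yields

$$|\ell^{\mathrm T}v|\le2D_z(v)+S(z)-\min\{S(z+v),S(z-v)\},\tag{A3}$$

$$S(z+v)-S(z)\le2D_z(v)+\ell^{\mathrm T}v.\tag{A4}$$

Define $\tilde D_z(v)=D_z(v)+(\ell^{\mathrm T}v)^2/u$. By (F1) and Markov's inequality, both $S(z+\Delta)$ and $S(z-\Delta)$ exceed $-u$, except with probability at most $2/R$. If they do, and the event in Step 1 occurs, then (A3) gives $|\ell^{\mathrm T}\Delta|\le5u$. Therefore

$$\eta/7\le2/R+\mathrm{pr}\{z\in K,\ \tilde D_z(\Delta)\le27u\}.\tag{A5}$$

*Step* 3: *few points of $K$ move slowly.* Put

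$$m=\lceil W^{2/3}\rceil,\qquad t=\frac1{2m},\qquad\delta=\frac{W^2}{400u},\qquad\pi(z)=\mathrm{pr}\{\tilde D_z(\mu_t)>\delta\mid z\}.$$

If $\tilde D_z(v)\le\delta$, then (A4) gives $S(z+v)-S(z)\le W/200+W/20<W/6$. The set $\{\tilde D_z\le\delta\}$ is convex. Reflecting the path after its first exit shows that, given $z$, the process $\mu_s$ leaves this set by time $t$ with probability at most $2\pi(z)$.

Hence, if $z\in K$ and $\pi(z)\le1/4$, then with conditional probability at least $1/2$ we have $S(z+\mu_s)\le-W/6$ for all $s\le t$. Lemma A5 gives

$$\mathrm{pr}\{z\in K,\ \pi(z)\le1/4\}\le2e^{-Wt/6}\le2\exp(-W^{1/3}/24).\tag{A6}$$

*Step* 4: *the other points move far.* Suppose that $\pi(z)>1/4$. The vector $\Delta$ is a sum of $m$ independent copies of $\mu_t$, and $\delta/u=1/(400R^2)$. Lemma A1 gives

$$\mathrm{pr}\{\tilde D_z(\Delta)\le27u\mid z\}\le C(m\delta/u)^{-1/2}\le CRW^{-1/3}=CL/R.\tag{A7}$$

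Substituting (A6) and (A7) into (A5) gives $\eta\le CL/R$. □

### A.3. *Proofs of Proposition 1 and Theorems 1 and 2*

From now on, $\nu$ is the sum of the laws of the $\beta_jg_j$. For $0\le t\le1$, let $P_t$ be the law of $y$ when each effect is retained independently with probability $t$ and is otherwise set to zero. This agrees with the notation $P_0$ and $P_1$. For $t\ge0$, let $P_t^*$ be the law of $z+\mu_t$. Put $w_j=E\min(1,\beta_j^2)$ and $V=(\sum_jw_j^2)^{1/2}$.

Let $Q_j$ be convolution with the law of $\beta_jg_j$, and let $\mathcal L_j=Q_j-I$. The densities of $P_t$ and $P_t^*$ are $\prod_j(I+t\mathcal L_j)\phi$ and $\prod_je^{t\mathcal L_j}\phi$. We compare them by the operator method of Le Cam (1960).

**LEMMA A8.** *We have $V\le CW$, and $\mathrm{TV}(P_t,P_t^*)\le Ct^2V^2$ for $0\le t\le1$.*

*Proof.* A Gaussian integral gives

$$E_0|B_j(b_j)-1|\ge E_0[\{1-B_j(b_j)\}e^{-b_j^2/2}]=2^{-1/2}E(1-e^{-\beta_j^2/4})\ge cw_j.$$

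Lemma A3 now yields $V\le CW$.

Write $\phi=\psi*\psi$, where $\psi$ is the $N(0,I_n/2)$ density. Symmetry of $\beta_j$ and a second-order expansion in the direction $g_j$ give $\|\mathcal L_j\psi\|_1\le E\min(2,C\beta_j^2)\le Cw_j$. Since $\mathcal L_j^2\phi=(\mathcal L_j\psi)*(\mathcal L_j\psi)$, we get $\|\mathcal L_j^2\phi\|_1\le Cw_j^2$. The operators $I+t\mathcal L_j$ and $e^{t\mathcal L_j}$ are commuting contractions of $L^1$. By telescoping and Taylor's formula, the $L^1$ distance between the two densities is at most

$$\sum_j\|(e^{t\mathcal L_j}-I-t\mathcal L_j)\phi\|_1\le\frac{t^2}2\sum_j\|\mathcal L_j^2\phi\|_1\le Ct^2V^2.\qquad\square$$

*Proof of Proposition* 1. We may assume that $W\ge L^{15}$.

First suppose that $V<W^{3/4}$. Let $k=\lceil W^{4/5}\rceil$ and $t=1/k$. Apply Lemma A7 to $t\nu$ and $tT$, and then apply Lemma A8. This gives

$$P_t(T\le LW)\le CL^{1/4}(tW)^{-1/12}+CW^{-1/10}\le CL^{1/4}W^{-1/60}.$$

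Assign the variants independently and uniformly to $k$ groups, and let $U_i$ be the sum of $\beta_jg_j$ over group $i$. Each $z+U_i$ has law $P_t$. The result follows from Lemma A2(b) with $K=\{T\le LW\}$ and $U_0=0$.

Now suppose that $V\ge W^{3/4}$. For $|a|\le|x|$ we have

$$\{\cosh(ax)-1\}e^{-a^2/2}\ge0.3\min(1,a^2)\min(1,x^2).$$

For $|a|\le1$ this follows from $\cosh s-1\ge s^2/2$. For $|a|>1$ it holds because $(\cosh s-1)e^{-s/2}$ is increasing and exceeds $0.3$ at $s=1$. Keep only the part of $\nu$ that comes from variant $j$, and use $\cosh(ag_j^{\mathrm T}z)\ge1$. For every $z$ we obtain

$$D_z(\beta_jg_j)\ge0.3\min(1,\beta_j^2)\int_{|a|\le|\beta_j|}\min(1,a^2)\,F_j(\mathrm da).$$

The right-hand side is at most one and has mean at least $0.15w_j^2$. Let $u=L^{1/2}W^{7/6}\ge LW$, and let $\Delta$ be as in Lemma A6 with $\mu=G\beta$. Lemma A1, applied given $z$, shows that

$$\mathrm{pr}\{D_z(\Delta)\le2u\}\le Cu^{1/2}/V\le CL^{1/4}W^{-1/6}.$$

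Lemma A6 then gives $P_1(T\le LW)\le CL^{1/4}W^{-1/12}$. □

*Proof of Theorem* 1. Part (ii) is contained in Proposition 1. If $W=0$, then $\beta=0$ by Lemma A8, so we assume that $W>0$.

(i) Let $\mathcal L=\sum_j\mathcal L_j$. By (A2), $\mathcal L\phi=S\phi$. Hence

$$2\,\mathrm{TV}(P_0,P_1^*)=\Big\|\int_0^1e^{t\mathcal L}\mathcal L\phi\,\mathrm dt\Big\|_1\le W.$$

Lemma A8 gives $\mathrm{TV}(P_0,P_1)\le\min(1,W/2+CW^2)$, which proves the upper bound.

For the lower bound, apply Lemma A7 to $t\nu$ with $T=tS$ and $L=4$. Since $P_0(S\le4W)\ge3/4$, there is an absolute constant $W_0$ such that $\mathrm{TV}(P_0,P_t^*)\ge1/2$ whenever $tW\ge W_0$. Convolution contracts total variation, so $\mathrm{TV}(P_0,P_{kt}^*)\le k\,\mathrm{TV}(P_0,P_t^*)$ for positive integers $k$. Taking $k=\lceil W_0/(tW)\rceil$ gives

$$\mathrm{TV}(P_0,P_t^*)\ge c\min(1,tW)\qquad(t>0).$$

Choose $t=\min(1,c_1/W)$, where $c_1$ is a sufficiently small absolute constant. By Lemma A8,

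$$\mathrm{TV}(P_0,P_t)\ge ctW-C(tW)^2\ge c\min(1,W).$$

This distance equals $P_0(K)-P_t(K)$ for $K=\{\mathrm dP_t/\mathrm dP_0\le1\}$. The set $K$ is symmetric convex, because the likelihood ratio is an even mixture of exponentials. Apply Lemma A2(a), with $U_1$ and $U_0$ the contributions of the retained and discarded effects. It gives $\mathrm{TV}(P_0,P_1)\ge\mathrm{TV}(P_0,P_t)/2$.

(iii) For a set $J$ of variants, let $W_J=E_0|\sum_{j\in J}\{B_j(b_j)-1\}|$. Let $\Lambda_J$ be the likelihood ratio when only the variants in $J$ have effects. By (i) and Markov's inequality, there is an absolute $\delta>0$ such that $W_J\le2\delta$ implies $P_0(|\log\Lambda_J|>1)\le1/7$.

Put each variant with $W_{\{j\}}>\delta$ in a group of its own. Add the remaining variants one at a time to a current group, closing that group as soon as $W_J>\delta$. These groups satisfy $W_J\le2\delta$. All groups except possibly one have $W_J>\delta$, so by Lemma A3 their total number $m$ is at most $1+CW^2$.

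Let $x=4m$. We claim that every group satisfies $P_0(\log\Lambda_J<-x)\le e^{-x^2/2}$. When $W_J\le2\delta$, this is Lemma A4(b), since $\log\Lambda_J$ is convex. For a single variant it holds because Condition 2 gives $B_j\ge e^{-1/2}/2>e^{-x}$.

Thus $\prod_{j\in J}Q_j\phi\ge e^{-x}\phi-r_J$, where $r_J\ge0$ and $\int r_J\le e^{-x^2/2}$. The $Q_j$ preserve order and integrals. Applying the groups in turn, the density of $P_1$ is at least $e^{-mx}\phi$ minus a nonnegative function with integral at most $me^{-x^2/2}$. Since $1-\mathrm{TV}$ is the integral of the smaller of the two densities,

$$1-\mathrm{TV}(P_0,P_1)\ge e^{-4m^2}-me^{-8m^2}\ge e^{-4m^2}/2.\qquad\square$$

*Proof of Theorem* 2. Apply Lemma A3, with $h_k$ the part of $S$ that comes from block $k$. The variable $\sum_kh_k(z_k)$ has the null law of $S$ under $\Sigma'$, so $W(\Sigma)\ge W(\Sigma')$. The remaining statements follow from Theorem 1. □

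### A.4. *Proof of Corollary 1*

If all the $B_j$ equal $B$, then $B''\ge B''(0)$, so $S-B''(0)\sum_j(b_j^2-1)/2$ is even, convex and centred. Lemma A3 and the equivalence of the $L^1$ and $L^2$ norms of Gaussian quadratic forms give

$$W\ge cB''(0)\|\Sigma\|_{\mathrm F}.\tag{A8}$$

(i) If $r>\rho(\vartheta)$, choose $\vartheta'\in(\vartheta,1)$ with $r>\rho(\vartheta')$. With $\vartheta'$ in place of $\vartheta$ and $\Sigma=I_p$, the signal is detectable by the classical results cited in § 2.3. Its value of $W$ therefore diverges, by Theorem 1(iii). Since $W$ is proportional to $p^{-\vartheta}$, Theorem 2 gives $W\ge p^{\vartheta'-\vartheta}$ for every $\Sigma$ and all large $p$.

For the other case, (A2) gives

$$W=2\sup_K\int\{\mathrm{pr}(z\in K)-\mathrm{pr}(z+x\in K)\}\,\nu(\mathrm dx),$$

where the supremum over symmetric convex sets is attained at $\{S\le0\}$. By (F1), $W$ does not increase when the nonzero effects are reduced to $\pm1$. Then (A8) gives $W\ge cp^{-\vartheta}\|\Sigma\|_{\mathrm F}\ge cp^\eta$.

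(ii) Put $a=(2r\log p)^{1/2}$, $t=(2\log p)^{1/2}$ and $h(b)=\cosh(ab)e^{-a^2/2}$. Write $h=h_1+h_2$, where $h_1$ equals $h$ on $[-t,t]$ and continues along its tangents outside. Then

$$W\le p^{-\vartheta}\Big[\mathrm{var}_0\Big\{\sum_jh_1(b_j)\Big\}\Big]^{1/2}+2p^{1-\vartheta}Eh_2(\xi).$$

Since $0\le h_2(b)\le h(b)1(|b|>t)$, we have $Eh_2(\xi)\le2\Phi(a-t)\le p^{-(1-r^{1/2})^2}$. The number $\omega=1-\vartheta-(1-r^{1/2})^2$ is negative, because $r<\rho(\vartheta)\le\{1-(1-\vartheta)^{1/2}\}^2$. So the second term tends to zero.

The Hermite expansion of $h_1$ contains only even degrees. Comparing coefficients gives

$$\mathrm{cov}_0\{h_1(b_j),h_1(b_k)\}\le\Sigma_{jk}^2\,E_0\{h_1''(b_j)h_1''(b_k)\}.$$

Here $h_1''(b)=a^2h(b)1(|b|\le t)$. The last expectation is therefore at most $a^4\cosh(a^2\Sigma_{jk})$. By the Cauchy–Schwarz inequality, it is also at most $a^4e^{a^2}\Phi(t-2a)$. Use the first bound when $|\Sigma_{jk}|\le\delta$ and the second otherwise. This gives

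$$p^{-2\vartheta}\mathrm{var}_0\Big\{\sum_jh_1(b_j)\Big\}\le a^4p^{2r\delta-2\eta}+p^{1-2\vartheta+2r-(2r^{1/2}-1)_+^2+o(1)}.$$

The first term vanishes if we fix $\delta<\eta/r$. The limiting exponent of the second term is $1-2\vartheta+2r<0$ when $r\le1/4$, and $2\omega<0$ when $r>1/4$. □

### A.5. *Proof of Theorem 3*

Since $f_{k_*}(b)\le\lambda^{-2}e^{\lambda|b|}1(|b|\ge4\lambda)$, we have $E_0|H_{k_*}|\le1$ for large $p$. Thus $E_0|T_{\mathrm A}|\le k_*+1$, and the critical value $q$ is at most $(k_*+1)/\zeta$.

Let $B$, $S^\circ$ and $W^\circ$ be the Bayes factor, the statistic and its null mean absolute value for the truncated effects $\beta_j1(|\beta_j|\le\lambda)$. With $N=p\,\mathrm{pr}(|\beta_1|>\lambda)$, we have $W\le W^\circ+2N$. Passing to subsequences, we may assume that $W^\circ\ge W/2$ throughout or that $N\ge W/4$ throughout.

Suppose that $W^\circ\ge W/2$. The function $B''$ is nondecreasing in $|b|$, is at most $e^{\lambda|b|}$, and grows by at most a factor $e$ over an interval of length $1/\lambda$. For $k<k_*$, the function $S^\circ-B''(k/\lambda)H_k$ is even, convex and centred. Lemma A3 therefore gives $B''(k/\lambda)E_0|H_k|\le W^\circ$. Comparing second derivatives on each interval shows that $eW^\circ T_{\mathrm A}-S^\circ$ is convex once $W^\circ\ge1$.

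Fix an integer $m$, and assign the variants independently and uniformly to $m$ groups. Let $U_i$ be the contribution to $G\beta$ of the truncated effects in group $i$, and let $U_0$ be that of the effects exceeding $\lambda$ in absolute value. The effects making up $U_1$ satisfy Condition 1 and have statistic $S^\circ/m$. Apply Proposition 1 to them, with $T=eW^\circ T_{\mathrm A}/m$ and $L=e(k_*+1)/\zeta=O(\log p)$. This gives

$$\mathrm{pr}\{T_{\mathrm A}(z+U_1)\le q\}\le CL^{1/4}(W^\circ/m)^{-1/60}\to0.$$

By Lemma A2(b), $\limsup P_1(T_{\mathrm A}\le q)\le(2/m)^{1/2}$, and $m$ is arbitrary.

Suppose instead that $N\ge W/4$. By (F4) and (A1), $\mathrm{pr}(\max_j|g_j^{\mathrm T}G\beta|\le\lambda)\le(2/N)^{1/2}\to0$. Hence $\max_j|b_j|>2\lambda/3$ with probability tending to one. Choose $k$ such that $[k/\lambda,(k+1)/\lambda]\subset[0.6\lambda,0.63\lambda]$. Then $f_k(b)\ge1/30$ for $|b|>2\lambda/3$. Also $f_k(b)\le\lambda^{-1}|b|\,1(|b|\ge0.6\lambda)$, so $pEf_k(\xi)\le p^{-1/2}$ and $E_0|H_k|\le2p^{-1/2}$. It follows that $H_k/E_0|H_k|\ge p^{1/2}/100$ with probability tending to one.

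The rest of $T_{\mathrm A}$ is even and convex, with null mean absolute value at most $k_*$. By (F1) and Markov's inequality, it exceeds $-p^{1/4}$ with $P_1$-probability tending to one. So $P_1(T_{\mathrm A}>q)\to1$. □

### A.6. *Proof of Theorem 4*

(i) By scale invariance we take $\sigma=1$. Put $\tau=E(\beta_1^2)$. We have $p\le n^{1/2}\|\Sigma\|_{\mathrm F}$ and $n\ge\|\Sigma\|_{\mathrm F}^2/\|\Sigma\|_2^2\to\infty$. Passing to subsequences, we may assume that $\tau\|\Sigma\|_{\mathrm F}$ either diverges or is bounded.

Suppose that it diverges. Under the null hypothesis, $\hat y^{\mathrm T}A_1\hat y$ has mean zero and variance $2n\|A_1\|_{\mathrm F}^2/(n+2)$. Its critical value is therefore $O(\|A_1\|_{\mathrm F})$. Under the alternative, $y^{\mathrm T}A_1y$ has mean $\tau\|A_1\|_{\mathrm F}^2$. Its variance is at most

$$2\,\mathrm{tr}[\{A_1(I_n+\tau A)\}^2]+\kappa_p\tau\sum_j(g_j^{\mathrm T}A_1g_j)^2\le\|A_1\|_{\mathrm F}^2\{2(1+\tau\|\Sigma\|_2)^2+\kappa_p\tau\|\Sigma\|_2\},$$

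where we used $\sum_j(g_j^{\mathrm T}A_1g_j)^2\le\mathrm{tr}(A_1^2A)$. By the assumptions, this variance is of smaller order than the squared mean. Moreover, $E\|y\|^2/n=1+\tau p/n=o(\tau\|A_1\|_{\mathrm F})$. Hence $\hat y^{\mathrm T}A_1\hat y/\|A_1\|_{\mathrm F}\to\infty$ in probability, and the power tends to one.

Suppose that $\tau\|\Sigma\|_{\mathrm F}$ is bounded, so that $E\|G\beta\|^2=\tau p=O(n^{1/2})$. Let $q$ be the critical value of $T(\hat y)$. Being even and convex, $T$ is nondecreasing along rays from the origin. Since $\|y\|$ and $\hat y$ are independent under $P_0$,

$$P_0\{T(y)\ge q\}\ge\mathrm{pr}(\chi_n^2\ge n)\,\zeta/2>\zeta/10.$$

So $q$ is at most the level-$\zeta/10$ critical value of $T(y)$. By Theorem 1(ii) or Theorem 3, $P_1\{T(y)\le q\}\to0$.

Given $\beta$ and $\hat y$, the density of $\|y\|$ at $s$ is proportional to the $\chi_n$ density times $e^{\theta s}$, where $\theta=n^{-1/2}\hat y^{\mathrm T}G\beta$. We have $\theta=(\|G\beta\|^2+z^{\mathrm T}G\beta)/\|y\|=O_{\mathrm p}(1)$. The variable $\chi_n-n^{1/2}$ has a nondegenerate normal limit and uniformly sub-Gaussian tails. So for each fixed $M$ there is $c_M>0$ such that, for large $n$, $\mathrm{pr}(\|y\|^2\le n\mid\beta,\hat y)\ge c_M$ whenever $|\theta|\le M$. When $\|y\|^2\le n$ we have $T(y)\le T(\hat y)$. Therefore

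$$P_1\{T(\hat y)\le q\}\le\mathrm{pr}(|\theta|>M)+P_1\{T(y)\le q\}/c_M.$$

Let $p\to\infty$ and then $M\to\infty$.

(ii) Since $\|\Sigma\|_{\mathrm F}\ge p^{1/2}$, we can choose $\tau\le1$ with $\tau\|\Sigma\|_{\mathrm F}\to\infty$ and $\tau\|A_1\|_{\mathrm F}\to0$. Let $\beta_j\sim N(0,\tau)$. Then $B''(0)=\tau(1+\tau)^{-3/2}$, so $W\to\infty$ by (A8). Under the alternative, $y/\sigma$ is centred Gaussian with covariance $(1+\tau p/n)I_n+\tau A_1$. The Kullback–Leibler divergence of the law of $y$ from the null law with error variance $\sigma^2(1+\tau p/n)$ is thus $O(\tau^2\|A_1\|_{\mathrm F}^2)$, which tends to zero. Pinsker's inequality completes the proof. □
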